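# A Short Proof of the Convergence Rate for Sample Paths Reconstructed From Functional Snippets

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou and Müller reconstruct a Gaussian diffusion from functional snippets by iterating estimated conditional means and variances. Their main theorem asserts that the reconstructed path inherits the mean square rates of these two regression estimators. We derive this rate from one identity: in standard deviation units, each step multiplies the previous error by a correlation and adds a regression error. The resulting bound is two-sided and covers the maximum over the path. The original proof applies the regression rates at the random points that the path visits, although they are stated only at fixed points. We show that the theorem is false under the fixed-point reading. Under that reading the rate still holds in probability, and it holds in mean square under two growth conditions, neither of which can be dropped.

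## 1 Introduction

Accelerated longitudinal studies follow each subject over a small part of the time domain. The resulting functional snippets describe how a process moves over short lags, but say nothing directly about its covariance at long lags. A Markov model closes this gap, since short transitions can be composed.

Zhou and Müller (2025), hereafter ZM, exploit this by modeling the process with a stochastic differential equation (SDE). They estimate the one-step conditional mean and variance by regression, at rates $\alpha_n$ and $\beta_n$, and then simulate forward. Their main result, Theorem 2, gives the root mean square rate $\alpha_n+\beta_n$ for the simulated path. Its proof uses a Lipschitz lemma, separate second moment expansions for the first and later steps, and an induction on orders of magnitude. We know of no other proof. Naepels and Panaretos (2026) and Aue et al. (2026) obtain rates for different estimators in Gauss–Markov models.

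Splitting a multi-step error into a propagated part and a new part is standard. It appears in ZM and, for learned Markov models, in Asadi et al. (2018, Theorem 1). Describing a Gauss–Markov process through its correlations is also classical; see Ley (2024) for a recent use. Our simplification is to combine the two and sum the errors before taking any expectation. To pass from fixed to random arguments, we use a comparison in the spirit of the simulation lemma of Kearns and Singh (2002). Its closest precedent known to us is Kakade et al. (2020), who combine a stopping time with a comparison of Gaussian transition laws.

This paper makes three contributions. First, we prove the theorem in a few lines, with the regression rates understood as ZM's proof uses them, and obtain a necessary and sufficient condition for the rate along the path. Second, we show that rates at fixed points do not imply the mean square conclusion, so the literal statement cannot be proved. Third, we establish what fixed-point rates do imply. This last part supplies a step that is absent from the original argument, and the first part does not depend on it.

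Sections 2 and 3 set out the model and the estimator. The results are stated in Section 4, followed by counterexamples in Section 5 and a discussion in Section 6. Complete proofs are in the Supplementary Material below.

## 2 Dynamic Distribution of a Gaussian Diffusion

Let $X(t)$, $t\in[0,1]$, be a Gaussian process with mean $\mu$ and covariance $\Sigma$. We use two of ZM's assumptions.

- **(A0)** The process is Markov, and its squared diffusion coefficient $\sigma^2(t)=\lim_{s\downarrow t}\mathrm{Var}\{X(s)\mid X(t)\}/(s-t)$ is nonzero on $(0,1)$.
- **(B1)** $\Sigma(t,t)>0$ for $t\in(0,1]$.

Condition (A0) is part of their standing diffusion model (ZM, Section 2), which their proof invokes to exclude zero conditional variances. Their differentiability conditions (A1) and (A2) on $\mu$ and $\Sigma$ are not needed.

Fix an equidistant grid $0\le t_0<\dots<t_K\le1$. Put $s_k=\Sigma(t_k,t_k)^{1/2}$, and let $\rho_k$ be the correlation of $X(t_{k-1})$ and $X(t_k)$. Given $X(t_{k-1})=x$, the variable $X(t_k)$ is normal with mean and variance

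$$
m(x,t_{k-1})=\mu(t_k)+\rho_ks_k\,\frac{x-\mu(t_{k-1})}{s_{k-1}},\qquad v^2(x,t_{k-1})=v_k^2=s_k^2(1-\rho_k^2).\tag{1}
$$

If $s_0=0$, set $\rho_1=0$ and $m(x,t_0)=\mu(t_1)$. For a starting value $x_0$ and independent standard normal variables $W_1,\dots,W_K$, the target path is

$$
X_0=x_0,\qquad X_k=m(X_{k-1},t_{k-1})+v_kW_k.\tag{2}
$$

This chain has the same transitions as the Markov process on the grid, so there is no discretization error.

## 3 Estimation

Let $\hat m$ and $\hat v\ge0$ be estimators computed from $n$ snippets, jointly measurable in the data and their arguments. The data are independent of the $W_k$. The estimated path is

$$
\hat X_0=x_0,\qquad \hat X_k=\hat m(\hat Z_{k-1})+\hat v(\hat Z_{k-1})W_k,\qquad \hat Z_k=(\hat X_k,t_k).\tag{3}
$$

Write $\|Y\|=(EY^2)^{1/2}$. The regression rates take the form

$$
\|\hat m(z)-m(z)\|=O(\alpha_n),\qquad \|\hat v^2(z)-v^2(z)\|=O(\beta_n),\tag{4}
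$$

where $r_n=\alpha_n+\beta_n$ is positive and tends to zero. There are two ways to read (4).

- **(R)** It holds at the random points $z=\hat Z_0,\dots,\hat Z_{K-1}$.
- **(F)** It holds at every fixed point $z$.

ZM state (F) in their display (15). Their proof uses (R), as it applies that display at $\hat Z_{k-1}$.

We measure the regression error in step $k$ by

$$
e_k(x)=\{\hat m(x,t_{k-1})-m(x,t_{k-1})\}^2+\{\hat v(x,t_{k-1})-v_k\}^2,\qquad \delta_k=\{Ee_k(\hat X_{k-1})\}^{1/2}.
$$

Unless indicated otherwise, maxima and sums run over $k=1,\dots,K$.

## 4 Theoretical Results

The first result contains the rate theorem of ZM under reading (R).

**Theorem 1.** *Let $X$ be Gaussian and satisfy (A0) and (B1). For every $n$,*

$$
\frac12\max_k\frac{\delta_k}{s_k}\ \le\ \Big\|\max_k\frac{|\hat X_k-X_k|}{s_k}\Big\|\ \le\ \sum_k\frac{\delta_k}{s_k}.\tag{5}
$$

*In particular, (R) implies*

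$$
\big\|\max_k|\hat X_k-X_k|\big\|=O(\alpha_n+\beta_n).\tag{6}
$$

By (5), the rate (6) holds if and only if every $\delta_k$ is $O(r_n)$. Control of the regression errors at the visited points is therefore necessary as well as sufficient.

The 2-Wasserstein distance $d_W$ between two laws is the infimum of the root mean square distance over their couplings. Since $(\hat X_K,X_K)$ is one such coupling, ZM's corollary follows at once. This does not require $\hat X_K$ to be Gaussian, which in general it is not.

**Corollary 1.** *Whenever (6) holds, $d_W\{\mathcal L(\hat X_K),\mathcal L(X_K)\}=O(\alpha_n+\beta_n)$.*

Reading (F) raises two difficulties. The point $\hat X_k$ ranges over the whole line, and it depends on the same data as the estimators. Neither affects the rate in probability. For the mean square rate we ask for a constant $C$ such that the following hold for all $n$ and all $z=(x,t_{k-1})$.

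- **(C1)** $\|\hat m(z)-m(z)\|\le Ce^{C|x|}\alpha_n$ and $\|\hat v^2(z)-v^2(z)\|\le Ce^{C|x|}\beta_n$.
- **(C2)** $|\hat m(z)|+\hat v(z)\le C(1+|x|)$ for every data set.

**Theorem 2.** *Let $X$ be Gaussian and satisfy (A0) and (B1).*

*(a) Under (F), $\max_k|\hat X_k-X_k|=O_P(\alpha_n+\beta_n)$.*

*(b) Under (C1) and (C2), the mean square rate (6) holds.*

Part (a) adds nothing to the hypotheses printed in ZM. Its proof uses only pointwise rates in probability, the form in which rates for local smoothers are usually available.

Condition (C1) is (F) on the grid, with constants that grow at most exponentially. Condition (C2) can be enforced by truncating $\hat m$ and $\hat v$ at $\pm C'(1+|x|)$. If $C'$ is large enough that the true functions (1) obey this bound, truncation increases neither error in (4).

For fits of $m$ and $v^2$ that are affine in $x$, the error at $x$ equals $1-x$ times the error at $0$ plus $x$ times the error at $1$. Hence (F) implies (C1), and linear fits that satisfy (F) attain (6) after truncation.

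## 5 Counterexamples

Let $X$ be standard Brownian motion, which meets all of ZM's conditions on the process. Take the grid $(0,1/2,1)$, $x_0=0$ and $\alpha_n=\beta_n=n^{-1/2}$, with $n\ge2$. Then $m(0,0)=0$, $m(x,1/2)=x$ and $v_1^2=v_2^2=1/2$. In both examples the estimators equal the true functions except where specified.

### 5.1 Errors in the tail

Choose $q_n$ with $P(X_1>q_n)=n^{-1/2}$, and set $\hat m(x,1/2)=x+1\{x>q_n\}$. Since $q_n\to\infty$, the error at each fixed point is eventually zero. Thus (F) holds, as does (C2). However, $\hat X_1=X_1$ and

$$
\|\hat X_2-X_2\|=P(X_1>q_n)^{1/2}=n^{-1/4}.
$$

This refutes Theorem 2 of ZM under reading (F), and shows that (C1) cannot be weakened to (F) in Theorem 2(b).

### 5.2 Errors at a data-dependent point

Let $U$ be a function of the data that is uniform on $(0,1)$, such as the probability transform of the first subject's increment. On the event $\{U<1/n\}$, set

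$$
\hat m(0,0)=U,\qquad \hat v(0,0)=0,\qquad \hat m(U,1/2)=U+n.
$$

Since $P(U=x)=0$ for every $x$, both norms in (4) are at most $n^{-1/2}$ at every fixed $z$. In particular (C1) holds. On $\{U<1/n\}$ we have $\hat X_1=U$ and $\hat X_2-X_2=n+U-X_1$. As $X_1$ is centered and independent of $U$,

$$
\|\hat X_2-X_2\|^2\ge n^2P(U<1/n)=n.
$$

So (C2) cannot be dropped, even when the constants in (F) are uniform in $z$.

## 6 Discussion

The rate theorem rests on the fact that a correlation is at most one in absolute value. In standard deviation units the true dynamics never amplify an earlier error, so the errors at most add up. This observation replaces the Lipschitz lemma and the recursion of second moments, and it yields an explicit bound for the whole path.

The examples concern the theorem as a statement about arbitrary estimators. They do not show that the linear or local linear fits used by ZM fail. For those fits, Theorem 2(a) turns any pointwise rate into the same rate in probability for the path. We do not claim the mean square rate for their untruncated versions.

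# SUPPLEMENTARY MATERIAL

## S.1 Proofs

Let $\mathcal F_k$ be the $\sigma$-algebra generated by the data and $W_1,\dots,W_k$.

### S.1.1 Proof of Theorem 1

Put $d_0=0$ and $d_k=(\hat X_k-X_k)/s_k$. Subtracting (2) from (3) and using (1) gives

$$
d_k=\rho_kd_{k-1}+\frac{\varepsilon_k}{s_k},\qquad \varepsilon_k=(\hat m-m)(\hat Z_{k-1})+\{\hat v(\hat Z_{k-1})-v_k\}W_k.
$$

Since $|\rho_k|\le1$,

$$
\frac12\max_k\frac{|\varepsilon_k|}{s_k}\le\max_k|d_k|\le\sum_k\frac{|\varepsilon_k|}{s_k}.\tag{7}
$$

As $W_k$ is standard normal and independent of $\mathcal F_{k-1}$, we have $\|\varepsilon_k\|=\delta_k$. Taking norms in (7) proves (5).

To convert variances into standard deviations we need $v_k>0$. If $v_k=0$, then $X(t_k)$ is a function of $X(t_{k-1})$, and the Markov property gives $X(t_k)=E\{X(t_k)\mid X(u)\}$ for all $u\in(t_{k-1},t_k)$. The right side is affine in $X(u)$, with nonzero slope by (B1). These $X(u)$ are then affine functions of one another, so $\sigma(u)=0$, contrary to (A0).

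Now $|\hat v-v_k|\le|\hat v^2-v_k^2|/v_k$, so with $z=(x,t_{k-1})$,

$$
e_k(x)^{1/2}\le|\hat m(z)-m(z)|+|\hat v^2(z)-v^2(z)|/v_k.\tag{8}
$$

Under (R) this gives $\delta_k=O(r_n)$, and (6) follows from (5). ∎

### S.1.2 Proof of Theorem 2

We compare the estimated path with the chain (2) run with doubled noise,

$$
\tilde X_0=x_0,\qquad \tilde X_k=m(\tilde X_{k-1},t_{k-1})+2v_kW_k.
$$

The variable $\tilde X_k$ is independent of the data. Its law $\nu_k$ is Gaussian (a point mass for $k=0$) and does not depend on $n$.

Let $\tau$ be the first $k$ with $e_k(\hat X_{k-1})>v_k^2/4$, and let $\tau=\infty$ if there is none. The events $\{\tau=k\}$ and $\{\tau>k\}$ belong to $\mathcal F_{k-1}$. We claim that for every measurable $f\ge0$, which may depend on the data,

$$
E\{f(\hat X_k);\,\tau>k\}\le5^k\int E\{f(x)\}\,\nu_k(dx),\qquad k=0,\dots,K.\tag{9}
$$

By independence, the integral equals $Ef(\tilde X_k)$. The case $k=0$ is an equality. For $k\ge1$, given $\mathcal F_{k-1}$ and on $\{\tau>k\}$, the variable $\{\hat X_k-m(\hat Z_{k-1})\}/v_k$ is $N(p,q^2)$ with $|p|\le1/2$ and $|q-1|\le1/2$. The ratio of its density to that of $N(0,4)$ is

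$$
\frac2q\exp\Big\{\frac{y^2}{8}-\frac{(y-p)^2}{2q^2}\Big\}\le\frac2q\exp\Big(\frac{p^2}{8-2q^2}\Big)\le4e^{1/14}<5.
$$

Let $g(x)=\int f\{m(x,t_{k-1})+2v_kw\}\phi(w)\,dw$, where $\phi$ is the standard normal density. By induction,

$$
E\{f(\hat X_k);\tau>k\}\le5E\{g(\hat X_{k-1});\tau>k-1\}\le5^kEg(\tilde X_{k-1})=5^kEf(\tilde X_k),
$$

which proves (9).

*Part (a).* Fix $M>0$ and take $n$ so large that $Mr_n^2\le\min_kv_k^2/4$. If $k$ is the first index with $e_k(\hat X_{k-1})>Mr_n^2$, then $\tau>k-1$. Hence (9) yields

$$
P\Big\{\max_ke_k(\hat X_{k-1})>Mr_n^2\Big\}\le\sum_k5^{k-1}\int P\{e_k(x)>Mr_n^2\}\,\nu_{k-1}(dx).
$$

By (F) and (8), $e_k(x)=O_P(r_n^2)$ for each $x$, and the integrands are bounded by one. Take $\limsup_n$ using the reverse Fatou lemma, and then let $M\to\infty$ using dominated convergence. The right side tends to zero, so $\max_ke_k(\hat X_{k-1})=O_P(r_n^2)$. Since $\varepsilon_k^2\le e_k(\hat X_{k-1})(1+W_k^2)$, part (a) follows from (7).

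*Part (b).* Let $C$ denote constants that do not depend on $n$. By (C2) and (1),

$$
e_k(x)\le C(1+x^2),\qquad E(1+\hat X_k^2\mid\mathcal F_{k-1})\le C(1+\hat X_{k-1}^2).
$$

Thus $E\{e_k(\hat X_{k-1})\mid\mathcal F_{j-1}\}\le C(1+\hat X_{j-1}^2)$ for $j<k$. Also, by the definition of $\tau$,

$$
1\{\tau=j\}\le4v_j^{-2}e_j(\hat X_{j-1})\,1\{\tau>j-1\}.
$$

Split $Ee_k(\hat X_{k-1})$ over the events $\{\tau=j\}$, $j<k$, and $\{\tau>k-1\}$, and then apply (9). This gives

$$
\delta_k^2\le C\sum_{j=1}^kE\{(1+\hat X_{j-1}^2)e_j(\hat X_{j-1});\,\tau>j-1\}\le C\sum_{j=1}^k\int(1+x^2)E\{e_j(x)\}\,\nu_{j-1}(dx).
$$

By (C1) and (8), $Ee_j(x)\le Ce^{C|x|}r_n^2$. Gaussian laws integrate $(1+x^2)e^{C|x|}$, so $\delta_k=O(r_n)$, and (5) gives (6). ∎

## S.2 Existence and Uniqueness

The proofs above do not use the existence theorem of ZM (their Theorem 1). For completeness, we note that it reduces to the classical integrating factor argument (Karatzas and Shreve, 1991, Section 5.6). Under their differentiability conditions, the SDE reads

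$$
dV_t=[\mu'(t)+a(t)\{V_t-\mu(t)\}]\,dt+\sigma(t)\,dB_t,\qquad a(t)=\frac{\partial_s\Sigma(s,t)|_{s=t+}}{\Sigma(t,t)}.
$$

Here $\sigma$ is bounded, and $V_0=x_0$ is square integrable and independent of the Brownian motion $B$.

Their proof relies on $a$ being bounded; integrability is enough. Put $N_t=\int_0^t\sigma\,dB$ and $\Phi(t)=\exp\int_0^ta$. A continuous process $V$ solves the SDE exactly when $Y=V-\mu-N$ is absolutely continuous, starts at $x_0-\mu(0)$, and satisfies $(Y/\Phi)'=aN/\Phi$ almost everywhere. The unique solution is therefore

$$
V_t=\mu(t)+N_t+\Phi(t)\Big\{x_0-\mu(0)+\int_0^t\frac{a(u)N_u}{\Phi(u)}\,du\Big\}.
$$

It is adapted to the filtration generated by $x_0$ and $B$, and $\sup_t\|V_t\|<\infty$ by Minkowski's inequality.

The function $a$ is bounded when $\Sigma(t,t)>0$ on all of $[0,1]$, and also for Brownian motion and the Ho–Lee and Ornstein–Uhlenbeck models. Gaussianity and differentiability alone do not suffice. The process $X(t)=t\xi$ with $\xi\sim N(0,1)$, which violates (A0), gives $dV_t=t^{-1}V_t\,dt$, and every $V_t=ct$ solves this equation from $x_0=0$.
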